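# The Selection Threshold of Bayesian Synthetic Control with a Soft Simplex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BVS-SS model of Xu and Zhou (2025) selects control units by a spike-and-slab prior and learns, through a variance parameter $\tau$, how far their weights are from the simplex. Its strong selection consistency has been proved only with $\tau$ fixed at zero, a modified prior, and true weights on the simplex. We prove it for the model with unknown $\tau$, for true weights on or off the simplex, and without a cap on the model size. We also determine the order of the signal strength required. With $M$ observations, $N$ control units and $\ell^*$ nonzero weights, the smallest squared weight must in the worst case be of order $\sigma^2(\log N+\sqrt{\ell^*})/M$, when $\log(MN)\asymp\log(N/\ell^*)$. No choice of the prior inclusion probability removes the term $\sqrt{\ell^*}$. It disappears if the true weights lie on the simplex, or if the prior of $\tau$ is truncated at a slowly vanishing level. For the hard constraint, we obtain consistency at the optimal order with no eigenvalue condition, even when the treated unit lies outside the convex hull of the control units.

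*Keywords:* Harnack inequality; hierarchical prior; simplex constraint; spike-and-slab prior; strong selection consistency.

## 1 Introduction

### 1.1 Background on the Selection of Control Units

A synthetic control is a weighted average of untreated units that stands in for a treated unit (Abadie and Gardeazabal, 2003). When the number $N$ of candidates is large relative to the number $M$ of pre-treatment periods, one must decide which units to use. One must also decide whether to force the weights onto the simplex. The BVS-SS model of Xu and Zhou (2025) leaves both decisions to the posterior distribution. It draws a set $\gamma$ of units, a point on the corresponding simplex, and a Gaussian perturbation of that point with variance governed by an unknown parameter $\tau$.

The main theorem of Xu and Zhou (Theorem 2 of the revised version) states that the posterior probability of the true set $\gamma^*$ tends to one. It applies to a modified prior with $\tau=0$ and at most $L$ selected units. Its signal and sample size requirements grow with $L$, and it needs $\ell^*=|\gamma^*|\le\sqrt{L\log N}$. For $\tau>0$, they obtain a limit as $\tau\to\infty$ with the data fixed, and leave consistency to future work. Lee et al. (2026) prove consistency for a related hard-simplex prior, with a fixed set of candidates and weights bounded away from zero. Yang and Dunson (2014) study posterior contraction on the simplex, and Li, Rangapuram and Slawski (2016) study frequentist recovery.

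Without constraints, Bayesian procedures can select the true model when the squared coefficients are of order $\sigma^2\log N/M$. See Arias-Castro and Lounici (2014), Castillo et al. (2015) and Yang et al. (2016) for results of this type. These analyses use slabs chosen to be diffuse. The slab of BVS-SS is learned and may be very narrow, so they do not apply. As we show, their conclusion can also fail.

### 1.2 Overview of this Work

Section 2 specifies the priors and the true model. Section 3.1 contains our main result, Theorem 1, which gives strong selection consistency with unknown $\tau$ for true weights of any signs and any sum. Write $\rho$ for the prior log-odds against including a unit. For well-conditioned designs, the theorem requires
$$
\frac{M}{\sigma^2}\min_{j\in\gamma^*}(w_j^*)^2\ \gtrsim\ \rho+\frac{\ell^*}{\rho},\qquad \rho\gtrsim\log(MN).
$$
It also shows that a mild truncation of the prior of $\tau$ removes the second term.

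In Section 3.2 we prove that both terms are necessary for the untruncated prior. In particular, there are designs on which the posterior is consistent for equal weights summing to one, but is inconsistent for every $\rho$ once these weights are doubled.

Section 3.3 treats true weights on the simplex, as well as the hard constraint. Theorem 3 contains the theorem of Xu and Zhou. It removes the factors of $L$, the restriction $\ell^*\le\sqrt{L\log N}$, the eigenvalue condition and the assumption of correct specification. Section 4 concludes, and complete proofs are in the appendix.

## 2 The BVS-SS Model

### 2.1 Model and Prior

The working model is $Y\sim N(Xw,\phi^{-1}I)$, where $X\in\mathbb R^{M\times N}$ has columns $X_j$. Let $\mathbb S_L=\{\gamma\subseteq[N]:1\le|\gamma|\le L\}$. The choice $L=N$ imposes no cap. Vectors indexed by $\gamma$ are padded with zeros when needed, and $\Delta_\gamma$ is the set of probability vectors indexed by $\gamma$. We integrate over $\Delta_\gamma$ by dropping one coordinate, so the uniform density is $(|\gamma|-1)!$.

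For an inclusion probability $\theta$, put $\rho=\log\{(1-\theta)/\theta\}$. The BVS-SS prior is
$$
\begin{gathered}
p(\gamma)\propto e^{-\rho|\gamma|}\ \text{ on }\mathbb S_L,\qquad \phi\sim\mathrm{Gamma}(\kappa_1/2,\kappa_2/2),\qquad \tau\sim\pi,\\
\mu\mid\gamma\sim\mathrm{Unif}(\Delta_\gamma),\qquad w_\gamma\mid\gamma,\mu,\tau,\phi\sim N(\mu,(\tau/\phi)I),\qquad w_{\gamma^c}=0 .
\end{gathered}
$$
The uniform law is the Dirichlet prior that Xu and Zhou use in their consistency theorem and numerical work. We consider three versions.

* **(S) Soft.** $\pi$ is $\mathrm{Gamma}(a_1,a_2)$ conditioned on $\tau\ge\underline\tau$, where $\underline\tau\in[0,1]$. The original model has $\underline\tau=0$.
* **(H) Hard.** $\tau=0$.
* **(R) Reweighted hard.** $\tau=0$, and the joint prior of $(\gamma,\phi)$ is replaced by
$$p(\gamma,\phi)\propto e^{-\rho|\gamma|}\,\frac{J_\gamma}{(|\gamma|-1)!}\,\phi^{(\kappa_1+|\gamma|-1)/2-1}e^{-\kappa_2\phi/2}.$$

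Here $J_\gamma$ is the volume of the parallelepiped spanned by $\{X_j-X_i:j\in\gamma\setminus\{i\}\}$ for any $i\in\gamma$, with $J_\gamma=1$ if $|\gamma|=1$. For $X_\gamma$ of full rank, $J_\gamma^2=\det(X_\gamma^\top X_\gamma)\,\mathsf 1^\top(X_\gamma^\top X_\gamma)^{-1}\mathsf 1$. Thus (R) is the joint prior used in the proof of Xu and Zhou's theorem.

### 2.2 True Model and Notation

The data satisfy $Y=f^*+\epsilon$ with $\epsilon\sim N(0,\sigma^2I)$. Under (S), we assume $f^*=Xw^*$ for some $w^*\in\mathbb R^N$. Under (H) and (R), $f^*$ is arbitrary and $w^*$ minimizes $\|f^*-Xw\|$ over $\Delta_{[N]}$. Let $\gamma^*$ be the support of $w^*$, and set
$$
\ell^*=|\gamma^*|,\qquad b=f^*-Xw^*,\qquad \bar\sigma^2=\sigma^2+\|b\|^2/M .
$$
In particular, $\bar\sigma=\sigma$ under (S). For a model $\gamma$, write
$$k=|\gamma\setminus\gamma^*|,\qquad m=|\gamma^*\setminus\gamma|,\qquad h=k+m .$$
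Let $\Lambda=\log(MN)$ under (S) and (H), and $\Lambda=\log N$ under (R).

Fix $c_0\ge1$ and $a_1,a_2>0$. The letters $C,c$ denote positive constants that depend only on these three numbers and may change between occurrences. The constant $K$ below is sufficiently large in terms of the same numbers. The constants $C,c$ never depend on $K$. All other quantities may vary with $M$.

## 3 Theoretical Results for BVS-SS

### 3.1 High-dimensional Selection Consistency with Unknown $\tau$

We use the following assumptions.

**(B1)** $N\ge3$, $\|X_j\|^2\le M$ for all $j$, $1\le\ell^*\le L$, $0<\kappa_1\le M$ and $0\le\kappa_2\le M\bar\sigma^2$. In addition:

* under (S) and (H), $\kappa_2\ge(MN)^{-c_0}$ and $\bar\sigma^2\le(MN)^{c_0}$;
* under (S), $\operatorname{dist}(w^*,\Delta_{\gamma^*})\le c_0\sigma\ell^*\Lambda$;
* under (R), $L\le M/2$.

**(B2)** $\rho\ge K\Lambda$ and $M\ge K\ell^*\rho$.

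**(B3)** For some $\lambda\in[1/M,1]$, we have $\lambda_{\min}(X_{\gamma\cup\gamma^*}^\top X_{\gamma\cup\gamma^*})\ge M\lambda$ for all $\gamma\in\mathbb S_L$ with $k\le2\ell^*$, and
$$A:=\frac{M\lambda}{\bar\sigma^2}\min_{j\in\gamma^*}(w_j^*)^2\ \ge\ K\rho .$$

**(B4)** $\displaystyle\frac{\sigma^2}{M\lambda}\sum_{j\in\gamma^*}\frac1{(w_j^*)^2+\sigma^2\underline\tau}\le\frac\rho K$.

Assumption (B1) concerns scales. Its bound on the distance to the simplex reflects the exponential tail of the Gamma prior. It permits every weight to be of order $\sigma\sqrt{\ell^*}\Lambda$. Assumptions (B2) and (B3) are the usual penalty, sample size, eigenvalue and beta-min conditions. Assumption (B4) controls the shrinkage caused by learning $\tau$.

**Theorem 1.** *Under prior (S) and Assumptions (B1)–(B4),*
$$
\mathbb P^*\left\{p(\gamma^*\mid y)\ge1-e^{-\rho/5}\right\}\ge1-Ce^{-\Lambda}.\tag{1}
$$

*Proof sketch.* The marginal likelihoods of $\gamma$ and $\gamma^*$ must be compared with a logarithmic error of at most a small multiple of $h\rho$. Bounding each separately gives an error that grows with $\ell^*$, so we compare them directly.

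The prior density of $w$ solves the heat equation started from the uniform law on a simplex, with $\tau/\phi$ as time. Exponential tilting removes the sum constraint and factors this density into one-dimensional solutions. For these we prove a Harnack inequality by the method of Li and Yau (1986). It says that a weight can be moved to a value $x$ at a cost involving $1/(x^2+\tau/\phi)$, provided $\tau$ is increased slightly. Summing these costs gives (B4). A further increase of $\tau$ by the factor $1+k/\ell^*$ pays for the false units. Gaussian concentration then turns this pointwise bound into a bound on marginal likelihoods. See Appendices S1–S3. ∎

**Corollary 1.** *Under (S) and (B1)–(B3), the bound (1) holds in each of the following cases:*

*(a) $A\ge K\ell^*/\rho$, which is automatic if $\ell^*\le\rho^2$;*

*(b) $\underline\tau\ge1/(\lambda\rho^2)$.*

*Proof.* The left side of (B4) is at most $\ell^*/A$. It is also at most $\ell^*/(M\lambda\underline\tau)$, and $M\ge K\ell^*\rho$. ∎

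For the original prior, $A\ge K(\rho+\ell^*/\rho)$ therefore suffices. The choice $\rho=K\Lambda+\sqrt{\ell^*}$ gives a threshold of order $\Lambda+\sqrt{\ell^*}$. By (b), the choice $\rho=K\Lambda$ and $\underline\tau=1/\rho$ lowers the threshold to order $\Lambda$ whenever $\lambda\ge1/\rho$. The latter choice requires no knowledge of $\ell^*$.

### 3.2 Sharpness of the Threshold

We use a design in which one false unit is correlated with the average of the true ones. Such designs are familiar from the study of the Lasso (Zhao and Yu, 2006). Let $X_1,\dots,X_\ell$ be orthogonal with squared norm $M$, and let $e_0$ be a unit vector orthogonal to them. Put
$$
X_{\ell+1}=\frac1{\sqrt{2\ell}}\sum_{j=1}^\ell X_j+\sqrt{\frac M2}\,e_0,\qquad \gamma^*=[\ell],\qquad w_j^*=a:=\frac2\ell\quad(j\le\ell).\tag{2}
$$
The other columns are arbitrary. If they have squared norm $M$ and are orthogonal to these and to each other, the eigenvalue bound in (B3) holds with $\lambda=1-2^{-1/2}$. Let $A_0=Ma^2/\sigma^2$.

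**Theorem 2.** *Consider (2) and prior (S) with $\underline\tau=0$. Assume (B1), $3\Lambda\le\ell<L\le N$, $M\ge K\ell\Lambda$ and $K\Lambda\le A_0\le M$. With probability at least $1-Ce^{-\Lambda}$, simultaneously for all $\theta\in(0,1)$,*
$$
\frac{p([\ell+1]\mid y)}{p(\gamma^*\mid y)}\ge e^{c\ell/A_0-\rho-C\Lambda},\qquad
\frac{p([\ell-1]\mid y)}{p(\gamma^*\mid y)}\ge e^{\rho-CA_0}.\tag{3}
$$
*On the same event, $\sup_\theta p(\gamma^*\mid y)\le\exp(CA_0-c\ell/A_0)$.*

*Proof.* See Appendix S4. ∎

Suppose $\rho\ge K\Lambda$ and $A_0$ is below a small multiple of $\rho+\ell/\rho$. Then one of the ratios in (3) exceeds $e^{\rho/2}$. Hence the order $\rho+\ell^*/\rho$ in Section 3.1 cannot be improved. If $A_0$ is below a small multiple of $\sqrt\ell$, consistency fails even when $\theta$ is chosen after seeing the data.

The logarithmic term is necessary for every procedure, by a standard Fano argument (compare Wang et al., 2010).

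**Proposition 1.** *Let $\|X_j\|^2\le M$ for all $j$. Let $\gamma^*$ be uniform among subsets of size $\ell<N$, let $w_j^*=1/\ell$ on $\gamma^*$, and let $f^*=Xw^*$. With $A_1=M/(\ell^2\sigma^2)$, every estimator satisfies*
$$
\mathbb P(\hat\gamma=\gamma^*)\le\frac{(M/2)\log(1+\ell A_1/M)+\log2}{\ell\log(N/\ell)} .
$$

*Proof.* The vector $Xw^*$ is the mean of $\ell$ columns sampled without replacement, so its covariance has trace at most $M/\ell$. The Gaussian maximum entropy bound shows that the mutual information of $\gamma^*$ and $Y$ is at most $(M/2)\log\{1+1/(\ell\sigma^2)\}$. Apply Fano's inequality and $\binom N\ell\ge(N/\ell)^\ell$. ∎

Recovery thus needs $A_1\gtrsim\log(N/\ell)$. At that signal level it also needs $M\gtrsim\ell\log(N/\ell)$. When $\lambda\asymp1$ and $\Lambda\asymp\log(N/\ell^*)$, the best worst-case threshold of the original prior is therefore of order $\log N+\sqrt{\ell^*}$, and the truncated prior is rate optimal.

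### 3.3 Selection Consistency on the Simplex

Let $\mathcal F_\gamma$ be the set of means available to model $\gamma$. It is the convex hull of the columns of $X_\gamma$ under (H) and (R), and their span under (S). Define
$$d_\gamma^2=\operatorname{dist}^2(f^*,\mathcal F_\gamma)-\|b\|^2 .$$
We replace (B3) and (B4) by one separation condition.

**(B5)** $d_\gamma^2\ge K\bar\sigma^2m\rho$ for every $\gamma\in\mathbb S_L$ with $k<2m$.

Conditions of this type were used for best subset selection by Shen et al. (2012) and Guo et al. (2020), and for simplex faces in fixed dimension by Lee et al. (2026).

The eigenvalue bound in (B3) gives $d_\gamma^2\ge M\lambda m\min_{j\in\gamma^*}(w^*_j)^2$, by (S3) below. So (B3) implies (B5), for any $\lambda>0$. The converse is false. For example, (B5) allows false units to coincide. Under (H) and (R), it even allows a false unit to be the negative of a true one.

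**Theorem 3.** *Assume (B1), (B2) and (B5). Then (1) holds under (H) and under (R). It also holds under (S) if $\underline\tau=0$ and $w^*\in\Delta_{\gamma^*}$.*

*Proof.* See Appendix S5. ∎

Taking (R), $b=0$ and $\rho=c_\theta L\log N$ recovers Theorem 2 of Xu and Zhou. Here we read their eigenvalue condition as applying to the sets $\gamma\cup\gamma^*$, as their proof does. Taking $\rho=K\log N$ instead gives the following comparison, up to constants.

| Requirement | Xu and Zhou | Theorem 3 |
|---|---|---|
| Penalty $\rho$ | $L\log N$ | $\log N$ |
| Smallest squared weight | $\sigma^2L\log N/(\lambda^2M)$ | $\sigma^2\log N/(\lambda M)$, or only (B5) |
| Sample size | $\ell^*L\log N$ | $\ell^*\log N$, with $L\le M/2$ |
| True model size | $\ell^*\le L\wedge\sqrt{L\log N}$ | $\ell^*\le L$ |
| Mean $f^*$ | in the convex hull | may lie outside, with $\bar\sigma$ in place of $\sigma$ |

To see the three theorems together, take design (2) with orthogonal remaining columns, $\sigma=1$, $N=\ell^2$, $M\asymp\ell^{9/4}$ and $\ell\to\infty$. If the true weights equal $1/\ell$, the original posterior with $\rho=K\Lambda$ is consistent. If they equal $2/\ell$, then $p(\gamma^*\mid y)\to0$ for every $\theta$. With $\rho=K\Lambda$, truncating $\tau$ at $1/\rho$ gives consistency in both cases.

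## 4 Conclusion and Future Directions

The soft simplex model is selection consistent in high dimensions, whether or not the constraint is true. Learning $\tau$ does not change the order of the threshold when the constraint is true. Otherwise it can add a term $\sqrt{\ell^*}$, which a lower truncation of $\tau$ removes.

We have determined orders and have not optimized constants. Our results do not cover other Dirichlet parameters or serially dependent errors. The consistency theorems also require $\theta$ to decay, whereas the numerical work of Xu and Zhou keeps it fixed.

# Appendix

We write $\ell=\ell^*$, and a subscript $*$ stands for $\gamma^*$. The $N(0,vI)$ density in any dimension is $\varphi_v$, and $x_-=\max(-x,0)$.

## S1 Reduction to a Comparison of Marginal Likelihoods

Let $n=(M+\kappa_1)/2\in[M/2,M]$. Under (S) and (H), let $I_\gamma(\phi)$ be the prior expectation of $e^{-\phi\|y-Xw\|^2/2}$ given $(\gamma,\phi)$. Under (R), let
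$$I_\gamma(\phi)=J_\gamma\phi^{(|\gamma|-1)/2}\int_{\Delta_\gamma}e^{-\phi\|y-X\mu\|^2/2}\,d\mu .$$
In every case,
$$p(\gamma,\phi\mid y)\propto e^{-\rho|\gamma|}\phi^{n-1}e^{-\kappa_2\phi/2}I_\gamma(\phi).$$

If $x_0$ is the projection of $y$ on a closed convex set $\mathcal C$, then $\|y-x\|^2\ge\|y-x_0\|^2+\|x-x_0\|^2$ for $x\in\mathcal C$. If $\mathcal C$ has dimension $q$, it follows that
$$
\int_{\mathcal C}e^{-\phi\|y-x\|^2/2}dx\le(2\pi/\phi)^{q/2}e^{-\phi\operatorname{dist}^2(y,\mathcal C)/2}.\tag{S1}
$$
Put $R_\gamma=\operatorname{dist}^2(y,\mathcal F_\gamma)$. Then
$$
I_\gamma(\phi)\le(2\pi)^{(|\gamma|-1)/2}e^{-\phi R_\gamma/2}.\tag{S2}
$$
This is immediate under (S) and (H). Under (R) it follows from (S1), because $J_\gamma$ is the Jacobian of $\mu\mapsto X\mu$.

Let $H_\gamma$ project onto the linear space parallel to the affine hull of $\mathcal F_\gamma$. Write the projection of $f^*$ on $\mathcal F_\gamma$ as $Xw^*+u_\gamma$. The definition of $w^*$ gives $b^\top u_\gamma\le0$ and $H_*b=0$. Therefore
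$$
d_\gamma^2=\|u_\gamma\|^2-2b^\top u_\gamma\ge\|u_\gamma\|^2 .\tag{S3}
$$
The squared distance from $y$ to the affine hull of $\mathcal F_*$ is $R_0=\|b+\epsilon\|^2-\|H_*\epsilon\|^2$. Set $Q_\gamma=\kappa_2+R_\gamma$ and $Q_0=\kappa_2+R_0$.

### S1.1 High-probability Events

**Lemma S1.** *Assume (B1) and $M\ge K\ell\Lambda$. Let $\mathcal U$ be a deterministic set of at most $2N$ unit vectors. With probability at least $1-Ce^{-\Lambda}$, the following hold for all $\gamma\in\mathbb S_L$:*

*(i) $\max_{u\in\mathcal U}|u^\top\epsilon|^2\le C\sigma^2\Lambda$, $\ \|H_*\epsilon\|^2\le C\sigma^2\ell\Lambda$, and $\|(H_\gamma-H_*)\epsilon\|^2\le C\sigma^2h\Lambda$;*

*(ii) $M\bar\sigma^2/2\le Q_0\le3M\bar\sigma^2$;*

*(iii) $R_\gamma\ge R_0+d_\gamma^2/2-C\sigma^2h\Lambda$;*

*(iv) $(Q_0/Q_\gamma)^n\le e^{Ch\Lambda}$ if $k>2\ell$.*

*Proof.* We have $\mathbb P(\chi_q^2>Cq\Lambda)\le e^{-3q\Lambda}$, and at most $N^h$ models have a given value of $h$. The projections $H_{\gamma\cup\gamma^*}-H_*$ and $H_{\gamma\cup\gamma^*}-H_\gamma$ have rank at most $h$. By a union bound, both map $\epsilon$ to vectors of squared norm at most $C\sigma^2h\Lambda$, and
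$$|u_\gamma^\top\epsilon|\le C\sigma\|u_\gamma\|\sqrt{h\Lambda},$$
simultaneously for all $\gamma$. The rest of (i) follows from the same tail bound.

Outside an event of probability $Ce^{-cM}$, we have $\big|\|\epsilon\|^2-M\sigma^2\big|\le M\sigma^2/8$ and $|b^\top\epsilon|\le M\bar\sigma^2/16$. Together with (i) and (B1), this gives (ii).

For (iii), let $Xw^*+u\in\mathcal F_\gamma$. The projection inequality applied to $f^*$ gives
$$
\begin{aligned}
\|y-Xw^*-u\|^2&\ge\|b+\epsilon\|^2+d_\gamma^2+\|u-u_\gamma\|^2-2\epsilon^\top(u-u_\gamma)-2\epsilon^\top u_\gamma\\
&\ge\|b+\epsilon\|^2+d_\gamma^2-\|H_\gamma\epsilon\|^2-2\epsilon^\top u_\gamma .
\end{aligned}
$$
Now $\|H_\gamma\epsilon\|^2\le\|H_{\gamma\cup\gamma^*}\epsilon\|^2\le\|H_*\epsilon\|^2+C\sigma^2h\Lambda$. By (S3), $2\epsilon^\top u_\gamma\le d_\gamma^2/2+C\sigma^2h\Lambda$. This proves (iii).

For (iv), we first show that, with the required probability,
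$$
R_\gamma\ge cM\bar\sigma^2e^{-12|\gamma|\Lambda/M}\quad\text{whenever }|\gamma|\le M/2.\tag{S4}
$$
If $\|b\|^2>8M\sigma^2$, this follows from $\sqrt{R_\gamma}\ge\|b\|-\|\epsilon\|\ge\|b\|/2$. Otherwise $\bar\sigma^2\le9\sigma^2$. Project $y$ on a subspace of dimension $q=\lceil M/2\rceil$ orthogonal to the columns of $X_\gamma$. Bounding the Gaussian density by its maximum gives $\mathbb P^*(R_\gamma\le\sigma^2q\delta)\le(e\delta)^{q/2}$. For $\delta=e^{-1-12|\gamma|\Lambda/M}$ this is at most $e^{-3|\gamma|\Lambda}$, and a union bound proves (S4).

Now let $k>2\ell$, so that $|\gamma|\le2h$. If the error term in (iii) is at most $Q_0/2$, then (iv) follows from (ii) and (iii). Otherwise $M\le Ch\Lambda$, and (S4) proves (iv) when $|\gamma|\le M/2$. The case $|\gamma|>M/2$ occurs only under (S) and (H). There $Q_\gamma\ge\kappa_2$, so (B1) gives $n\log(Q_0/Q_\gamma)\le CM\Lambda\le Ch\Lambda$. ∎

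From now on we work on this event. Each proof specifies its own set $\mathcal U$.

### S1.2 Summation over Models

Let $\Omega=[1/(6\bar\sigma^2),\,16/\bar\sigma^2]$. We will verify the following two bounds for $\phi\in\Omega$:
$$
I_*(\phi)\ge e^{-C\ell\Lambda-\phi R_0/2},\tag{S5}
$$
$$
I_\gamma(\phi)\le e^{Ch\rho/K-\phi d_\gamma^2/8}\,I_*(\phi)\qquad(\gamma\ne\gamma^*,\ k\le2\ell).\tag{S6}
$$

**Proposition S1.** *Under (B1), (B2) and (B5), the bounds (S5) and (S6) imply $p(\gamma^*\mid y)\ge1-e^{-\rho/5}$.*

*Proof.* If $Q\in[M\bar\sigma^2/4,3M\bar\sigma^2]$, the $\mathrm{Gamma}(n,Q/2)$ law has mean in $[1/(3\bar\sigma^2),8/\bar\sigma^2]$. By Chernoff's bound it gives mass at most $2e^{-cM}$ to $\Omega^c$. Hence (S5) yields
$$
\mathcal D:=\int_\Omega\phi^{n-1}e^{-\kappa_2\phi/2}I_*(\phi)\,d\phi\ge e^{-C\ell\Lambda}\,\Gamma(n)(Q_0/2)^{-n}.
$$
We bound three contributions to the unnormalized posterior, each relative to $e^{-\rho\ell}\mathcal D$. Note that $k\ge2m$ implies $|\gamma|-\ell=k-m\ge h/3$.

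*Models with $k>2\ell$.* By (S2) and Lemma S1(iv), each contributes at most $e^{-\rho h/3+Ch\Lambda}\le e^{-\rho h/4}$.

*Models with $k\le2\ell$, and $\phi\notin\Omega$.* Lemma S1(iii) gives $Q_\gamma\ge Q':=Q_0-C\sigma^2\ell\Lambda$. We have $Q'\ge M\bar\sigma^2/4$ and $(Q_0/Q')^n\le e^{C\ell\Lambda}$. By (S2),
$$
\int_{\Omega^c}\phi^{n-1}e^{-\kappa_2\phi/2}I_\gamma(\phi)\,d\phi\le e^{C\ell\Lambda-cM}\,\mathcal D .\tag{S7}
$$
There are at most $e^{C\ell\Lambda}$ such models, including $\gamma^*$. Their total contribution is at most $e^{\rho\ell+C\ell\Lambda-cM}\le e^{-\rho}$.

*Models $\gamma\ne\gamma^*$ with $k\le2\ell$, and $\phi\in\Omega$.* By (S6), each contributes at most
$$\exp\{-\rho(k-m)+Ch\rho/K-d_\gamma^2/(48\bar\sigma^2)\}.$$
If $k\ge2m$, this is at most $e^{-\rho h/4}$. If $k<2m$, then (B5) gives $d_\gamma^2/(48\bar\sigma^2)\ge2m\rho$, and the same bound holds.

The total is at most $e^{-\rho}+\sum_{h\ge1}N^he^{-\rho h/4}\le e^{-\rho/5}$. ∎

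Inequality (S7) used only (B1), $M\ge K\ell\Lambda$ and (S5).

### S1.3 Two Bounds for the Soft Prior

Let $I_{\gamma,\tau}$ be the prior expectation of $e^{-\phi\|y-Xw\|^2/2}$ given $(\gamma,\tau,\phi)$, so that $I_\gamma=\int I_{\gamma,\tau}\,\pi(d\tau)$. Put $\tau_0=1/(MN)$.

Increasing $\tau$ by $\delta$ adds an independent $N(0,(\delta/\phi)I)$ vector to $w_\gamma$. Jensen's inequality for this vector gives $I_{\gamma,\tau+\delta}\ge e^{-\delta\operatorname{tr}(X_\gamma^\top X_\gamma)/2}I_{\gamma,\tau}$. Thus
$$
I_{\gamma,\tau+\delta}\ge e^{-1/2}I_{\gamma,\tau}\qquad(\tau\ge0,\ 0\le\delta\le\tau_0).\tag{S8}
$$

**Lemma S2.** *Under (S) and (B1), the bound (S5) holds.*

*Proof.* By (B1), $|\log\sigma|\le C\Lambda$. Let $\mu^0$ be the point of $\Delta_*$ nearest to $w^*$, and let $\delta=\min\{1,\sigma/(MN)\}$. The event
$$\tau\in[\ell\Lambda,2\ell\Lambda],\qquad\mu\in(1-\delta)\mu^0+\delta\Delta_*$$
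has prior probability at least $e^{-C\ell\Lambda}$.

On this event, every $w$ in the cube $\|w-w^*\|_\infty\le\delta$ of $\mathbb R^{\gamma^*}$ satisfies $\|w-\mu\|\le C\sigma\ell\Lambda$, and hence $\phi\|w-\mu\|^2/\tau\le C\ell\Lambda$. So the cube has conditional probability at least $e^{-C\ell\Lambda}$. On the cube, $\|X(w-w^*)\|\le\sigma$, and
$$\|y-Xw\|^2=R_0+\|H_*\epsilon-X(w-w^*)\|^2\le R_0+C\sigma^2\ell\Lambda .\qquad∎$$

## S2 A Harnack Inequality for the Soft Simplex Prior

Given $\gamma$ and $v=\tau/\phi$, the prior density of $w_\gamma$ is
$$g_{\gamma,v}(w)=(|\gamma|-1)!\int_{\Delta_\gamma}\varphi_v(w-\mu)\,d\mu .$$
For a fixed $\eta\in\mathbb R$, define
$$
\psi(v,x)=\log\int_0^\infty e^{-\eta\mu}\varphi_v(x-\mu)\,d\mu=-\eta x+\frac{\eta^2v}2+\log\Phi(z),\qquad z=\frac{x-\eta v}{\sqrt v},
$$
where $\Phi$ is the standard normal distribution function.

Let $r(z)=\varphi_1(z)/\Phi(z)$ and $s(z)=z+r(z)$. The $N(z,1)$ law restricted to $[0,\infty)$ has mean $s>0$ and variance $s'=1-rs$. Hence $0<rs<1$ and $s$ is increasing. For $z<0$, we get $s\le s(0)<1$ and $|z|<r\le1+|z|$, so $s\le1/|z|$. For $z\ge0$, we have $rs^3\le2\varphi_1(z)(z+1)^3\le5$. Therefore $rs^3\le5$ on $\mathbb R$.

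**Lemma S3.** *Let $\eta\in\mathbb R$ and $v,t>0$. If $x^2\ge t\log(1+t/v)$, then for every $x'\in\mathbb R$,*
$$
\psi(v,x')\le\psi(v+t,x)+\frac{3(x-x')^2}t+\frac{41t}{x^2+v}.\tag{S9}
$$
*Moreover, for every $x\in\mathbb R$ and $v_2\ge v_1>0$,*
$$
\psi(v_2,x)-\psi(v_1,x)\ge\tfrac12\eta_-^2(v_2-v_1)-\tfrac12\log(v_2/v_1).\tag{S10}
$$

*Proof.* The function $e^\psi$ solves the heat equation, so $\psi_v=(\psi_x^2+\psi_{xx})/2$. Differentiation gives
$$\psi_x=-\eta+r/\sqrt v,\qquad-\psi_{xx}=rs/v\le1/v,\qquad x+v\psi_x=\sqrt v\,s .$$
In particular, $\psi_v\ge\eta_-^2/2-1/(2v)$, which integrates to (S10).

Let $x\neq0$. If $\sqrt v\,s\ge|x|/2$, then $-\psi_{xx}=rs^3/(vs^2)\le20/x^2$. Otherwise $|v\psi_x|\ge|x|/2$, and
$$-\psi_{xx}\le\frac1v\le\frac{x^2}{8v^2}+\frac2{x^2}\le\frac{\psi_x^2}2+\frac2{x^2}.$$
Thus, at every point $(v,x)$,
$$\psi_v\ge\frac{\psi_x^2}4-\min\left\{\frac{10}{x^2},\frac1{2v}\right\}.$$

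Integrate along the segment $(v+u,x_u)$, where $x_u=x'+u(x-x')/t$ and $0\le u\le t$. Since $\psi_x^2/4+\psi_x\dot x_u\ge-\dot x_u^2$, we obtain
$$
\psi(v,x')-\psi(v+t,x)\le\frac{(x-x')^2}t+\int_0^t\min\left\{\frac{10}{x_u^2},\frac1{2(v+u)}\right\}du .
$$
If $|x-x'|\le|x|/2$, the integral is at most $t\min\{40/x^2,1/(2v)\}\le41t/(x^2+v)$. Otherwise it is at most $\frac12\log(1+t/v)\le x^2/(2t)\le2(x-x')^2/t$. ∎

**Proposition S2.** *Let $\gamma\ne\gamma^*$, $w\in\mathbb R^{\gamma^*}$, $w'\in\mathbb R^\gamma$ and $v,t>0$. Suppose $w_j^2\ge t\log(1+t/v)$ for all $j\in\gamma^*$. Put*
$$v'=(v+t)(1+k/\ell),\qquad B=N+v'+v^{-1}+\|w\|_\infty .$$
*Then*
$$
g_{\gamma,v}(w')\le B^{Ch}\exp\left\{\frac{4\|w-w'\|^2}t+\sum_{j\in\gamma^*}\frac{41t}{w_j^2+v}\right\}g_{*,v'}(w).
$$

*Proof.* On a simplex, $e^\eta\prod_je^{-\eta\mu_j}=1$. So for every $\eta$,
$$
\begin{aligned}
g_{*,v'}(w)&=(\ell-1)!\,\exp\Big\{\eta+\sum_{j\in\gamma^*}\psi(v',w_j)\Big\}\,q(1),\\
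g_{\gamma,v}(w')&=(|\gamma|-1)!\,\exp\Big\{\eta+\sum_{j\in\gamma}\psi(v,w'_j)\Big\}\,\tilde q(1).
\end{aligned}\tag{S11}
$$
Here $q$ is the density of a sum of independent $N(w_j-\eta v',v')$ variables, $j\in\gamma^*$, each restricted to $[0,\infty)$. The density $\tilde q$ is defined in the same way from $(\gamma,v,w')$.

*Choice of $\eta$.* The mean of $q$ decreases continuously from $\infty$ to $0$ as $\eta$ increases. Choose $\eta$ so that it equals one. If $\eta>\ell+\|w\|_\infty/v'$, the bound $s(z)\le1/|z|$ would make each summand's mean less than $1/\ell$. Hence $\eta\le B^2$.

*The two densities.* A log-concave density on $\mathbb R$ with mean zero and variance one is at least $1/8$ at zero (Lovász and Vempala, 2007, Lemma 5.5). The density $q$ is log-concave with variance at most $\ell v'$. Therefore
$$q(1)\ge\frac1{8\sqrt{\ell v'}}\ge B^{-C}.$$
The density $\tilde q$ is bounded by the supremum of the density of any one summand. Using $r(z)\le1+|z|$ for $z<0$, we get, for any $j\in\gamma$,
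$$
\tilde q(1)\le v^{-1/2}+\frac{(w_j'-\eta v)_-}v\le B^C(1+\|w-w'\|)\le B^Ce^{\|w-w'\|^2/t}.
$$
The last step uses $t\le B$.

*The exponents.* Since $w_j'=0$ for $j\in\gamma^*\setminus\gamma$,
$$
\sum_{j\in\gamma}\psi(v,w_j')=\sum_{j\in\gamma^*}\psi(v,w_j')-m\,\psi(v,0)+\sum_{j\in\gamma\setminus\gamma^*}\psi(v,w_j').\tag{S12}
$$
Restricting the integral defining $\psi(v,0)$ to $[0,B^{-2}]$ shows that $-\psi(v,0)\le C\log B$.

For the false units, note that $\psi\le0$ if $\eta\ge0$, and that $\psi(v,x)\le-\eta x+\eta^2v/2$ always. Hence
$$
\psi(v,w_j')\le\eta_-|w_j'|+\frac{\eta_-^2v}2\le\frac{(w_j')^2}{2t}+\frac{\eta_-^2(v+t)}2 .\tag{S13}
$$
For the true units, apply (S9) with $x=w_j$ and $x'=w_j'$. Then (S10) and the definition of $v'$ give
$$
\sum_{j\in\gamma^*}\psi(v+t,w_j)\le\sum_{j\in\gamma^*}\psi(v',w_j)-\frac{k\eta_-^2(v+t)}2+\frac k2 .
$$
The term in $\eta_-^2$ cancels the $k$ terms from (S13). So (S12) is at most
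$$
\sum_{j\in\gamma^*}\psi(v',w_j)+\frac{3\|w-w'\|^2}t+\sum_{j\in\gamma^*}\frac{41t}{w_j^2+v}+Ch\log B .
$$
Substitute these bounds in (S11) and use $(|\gamma|-1)!/(\ell-1)!\le N^k$. ∎

## S3 Proof of Theorem 1

Assumption (B3) implies (B5), and Lemma S2 gives (S5). By Proposition S1, it remains to prove (S6). Fix $\phi\in\Omega$ and $\gamma\ne\gamma^*$ with $k\le2\ell$.

**Step 1: large values of $\tau$.** We have $\pi((x,\infty))\le Ce^{-a_2x/2}$ and $I_{\gamma,\tau}\le e^{-\phi R_\gamma/2}$. Let $\tau_1=C\ell\Lambda$, with $C$ large enough to offset the constant in (S5). Lemma S1(iii) then gives
$$
\int_{\tau>\tau_1}I_{\gamma,\tau}\,\pi(d\tau)\le e^{Ch\Lambda-\phi d_\gamma^2/4}\,I_* .\tag{S14}
$$

**Step 2: a Gaussian representation.** Fix $\tau\in[\underline\tau,\tau_1]$, and set
$$v=\frac{\tau+\tau_0}\phi,\qquad t=\frac{192}{\phi M\lambda},\qquad v'=(v+t)\Big(1+\frac k\ell\Big),\qquad\tau'=\phi v' .$$
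For $\xi\sim N(0,I_M)$, define
$$
w^\gamma(\xi)=(X_\gamma^\top X_\gamma)^{-1}X_\gamma^\top(y+\phi^{-1/2}\xi),\qquad W_\gamma=\frac{(2\pi/\phi)^{|\gamma|/2}}{\det(X_\gamma^\top X_\gamma)^{1/2}} .
$$
Let $G=\mathbb E_\xi\, g_{*,v'}(w^{\gamma^*}(\xi))$. Completing the square gives
$$
I_{\gamma,\tau+\tau_0}=e^{-\phi R_\gamma/2}\,W_\gamma\,\mathbb E_\xi\, g_{\gamma,v}(w^\gamma(\xi)),\qquad I_{*,\tau'}=e^{-\phi R_0/2}\,W_*\,G .\tag{S15}
$$
Within $\gamma\cup\gamma^*$, adding one column multiplies the Gram determinant by a number in $[M\lambda,M]$. Hence $W_\gamma/W_*\le e^{Ch\Lambda}$.

**Step 3: a set of typical points.** Let $\mathcal G$ be the closed set of $\xi$ such that
$$g_{*,v'}(w^{\gamma^*}(\xi))\le4G\qquad\text{and}\qquad|w_j^{\gamma^*}(\xi)-w_j^*|\le|w_j^*|/2\ \text{ for all }j\in\gamma^* .$$
By Markov's inequality, the first condition fails with probability at most $1/4$.

The rows of $(X_*^\top X_*)^{-1}X_*^\top$ have norm at most $(M\lambda)^{-1/2}$. Take $\mathcal U$ to consist of their directions. By Lemma S1(i) and (B3), the contribution of $\epsilon$ to $w_j^{\gamma^*}(\xi)-w_j^*$ has absolute value at most $|w_j^*|/4$. The contribution of $\xi$ exceeds this bound for some $j$ with probability at most $2\ell e^{-cA}\le1/4$. Hence $\mathbb P(\xi\in\mathcal G)\ge1/2$.

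**Step 4: the comparison.** For any $\xi$, let $\xi'$ be a nearest point of $\mathcal G$. We apply Proposition S2 with $w'=w^\gamma(\xi)$ and $w=w^{\gamma^*}(\xi')$. Its hypothesis follows from (B3), because $\log(1+t/v)\le C\Lambda$. By (B1), $\log B\le C\Lambda$. Since $v\ge\sigma^2\underline\tau/16$, Assumption (B4) gives
$$\sum_{j\in\gamma^*}\frac{41t}{w_j^2+v}\le\frac{C\rho}K .$$
Next,
$$X(w'-w)=(H_\gamma-H_*)y+\phi^{-1/2}\{(H_\gamma-H_*)\xi+H_*(\xi-\xi')\},$$
and $\|(H_\gamma-H_*)y\|^2\le2d_\gamma^2+C\sigma^2h\Lambda$ by Lemma S1(i). The eigenvalue bound therefore yields
$$
\frac{4\|w-w'\|^2}t\le\frac\phi{48}\|X(w'-w)\|^2\le\frac{\phi d_\gamma^2}8+Ch\Lambda+\frac{\|(H_\gamma-H_*)\xi\|^2+\operatorname{dist}^2(\xi,\mathcal G)}{16}.
$$

The matrix $H_\gamma-H_*$ has rank at most $h$ and operator norm at most one. So $\mathbb E\,e^{\|(H_\gamma-H_*)\xi\|^2/4}\le2^{h/2}$. We also use the inequality of Maurey (1991): for a standard Gaussian vector $\xi$ and any Borel set $\mathcal G$,
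$$\mathbb E\,e^{\operatorname{dist}^2(\xi,\mathcal G)/4}\le1/\mathbb P(\xi\in\mathcal G).$$
By the Cauchy–Schwarz inequality and $\Lambda\le\rho/K$,
$$\mathbb E_\xi\, g_{\gamma,v}(w^\gamma(\xi))\le e^{Ch\rho/K+\phi d_\gamma^2/8}\,G .$$
Combining this with (S8), (S15) and Lemma S1(iii), we obtain
$$
I_{\gamma,\tau}\le e^{Ch\rho/K-\phi d_\gamma^2/8}\,I_{*,\tau'} .\tag{S16}
$$

**Step 5: integration over $\tau$.** Since $M\lambda\ge1$ and $k\le2\ell$,
$$\underline\tau+\tau_0\le\tau'\le\tau+k\tau_1/\ell+C\le\tau+Ch\Lambda .$$
By (S8) and the form of the Gamma density,
$$I_*\ge e^{-1/2}\,\pi([\tau',\tau'+\tau_0])\,I_{*,\tau'}\ge e^{-Ch\Lambda-a_2\tau}\,I_{*,\tau'} .$$
Insert this in (S16) and integrate over $\tau\le\tau_1$, using
$$\int_{\tau\le\tau_1}e^{a_2\tau}\pi(d\tau)\le C\tau_1^{a_1}\le e^{C\Lambda}.$$
Adding (S14) proves (S6). ∎

## S4 Proof of Theorem 2

Take $\mathcal U=\{e_0\}\cup\{X_j/\sqrt M:j\le\ell\}$. The event of Lemma S1 does not depend on $\theta$. Let $\hat w=X_*^\top y/M$. Since $A_0\ge K\Lambda$, we have $|\hat w_j-a|\le a/8$ for all $j\le\ell$. In particular, $\mathsf 1^\top\hat w-1\ge3/4$.

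By Lemma S2 and (S7), at least half of $p(\gamma^*\mid y)$ comes from $\phi\in\Omega$. To obtain (3), it is therefore enough to show that, for each $\phi\in\Omega$,
$$
I_{[\ell+1]}\ge e^{c\ell/A_0-C\Lambda}I_*,\qquad I_{[\ell-1]}\ge e^{-CA_0}I_* .\tag{S17}
$$
The last claim of the theorem follows by multiplying the two bounds in (3).

Put $v=\tau/\phi$ and $\bar v=v+1/(M\phi)$. By orthogonality,
$$
I_{*,\tau}=e^{-\phi R_0/2}\left(\frac{2\pi}{M\phi}\right)^{\ell/2}g_{*,\bar v}(\hat w).\tag{S18}
$$

**Step 1: the learned variance is of order $a^2$.** Let $u=\bar v/a^2$. For $\mu\in\Delta_*$, we have $\|\hat w-\mu\|^2\ge(\mathsf 1^\top\hat w-1)^2/\ell\ge\ell a^2/8$. Hence
$$(2\pi a^2)^{\ell/2}g_{*,\bar v}(\hat w)\le\exp\left\{-\frac\ell2\left(\log u+\frac1{8u}\right)\right\}.$$
For uniform $\mu$, we have $\mathbb E\|\hat w-\mu\|^2\le\|\hat w\|^2+2/(\ell+1)\le2\ell a^2$. By Jensen's inequality, the left side of the last display is at least $e^{-2\ell}$ when $u\in[1,2]$.

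Since $\phi a^2\in[A_0/(6M),16A_0/M]$, the condition $u\in[1,2]$ defines a $\tau$-interval inside $[1/M,32]$ of length at least $1/M$. Its prior probability is at least $e^{-C\Lambda}\ge e^{-C\ell}$.

The function $\log u+1/(8u)$ tends to infinity as $u\to0$ and as $u\to\infty$. So there is a constant $C_1$ such that $u\in[1/C_1,C_1]$ accounts for at least half of $I_*$. For such $u$, both $v$ and $\bar v$ lie in $[a^2/(2C_1),C_1a^2]$, because $1/(M\phi)\le6a^2/A_0$.

**Step 2: adding the false unit.** Fix such a value of $\tau$. Under model $[\ell+1]$, write $\mu=((1-\zeta)\nu,\zeta)$. Here $\nu$ is uniform on $\Delta_*$ and independent of $\zeta\sim\mathrm{Beta}(1,\ell)$. Write $x=w_{\ell+1}$, and let $x_0=c_1a\sqrt\ell/A_0$, with $c_1\in(0,1)$ to be chosen.

Restrict the prior to $\zeta\le a^2$ and $x\in[x_0,2x_0]$. This event is independent of $\nu$. Its probability is at least
$$
\frac{a^2x_0}{\sqrt{2\pi v}}\exp\left\{-\frac{(2x_0+a^2)^2}{2v}\right\}\ge c_1\exp\{-C\Lambda-Cx_0^2/a^2\}.
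$$
With $\tilde w=\hat w-x\mathsf 1/\sqrt{2\ell}$, the design (2) gives
$$
\begin{aligned}
\|y-Xw\|^2&=M\|\tilde w-w_{[\ell]}\|^2+R_0-\sqrt{2M}\,x\,e_0^\top\epsilon+Mx^2/2\\
&\le M\|\tilde w-w_{[\ell]}\|^2+R_0+Mx^2+C\sigma^2\Lambda .
\end{aligned}
$$
Integrating out $w_{[\ell]}$ produces the factor $\{2\pi/(M\phi)\}^{\ell/2}\varphi_{\bar v}(\tilde w-(1-\zeta)\nu)$. Since $\mathsf 1^\top(\hat w-\nu)\ge3/4$ and $\|\tilde w\|+\|\nu\|\le C$,
$$\|\tilde w-(1-\zeta)\nu\|^2\le\|\hat w-\nu\|^2-\frac x{\sqrt\ell}+\frac{x^2}2+Ca^2 .$$

Average over $\nu$ and compare with (S18). Using $1/\sqrt\ell=a\sqrt\ell/2$ and $M\phi\le16A_0/a^2$, we get
$$
\begin{aligned}
\log\frac{I_{[\ell+1],\tau}}{I_{*,\tau}}&\ge\frac{cx_0\sqrt\ell}a-\frac{CA_0x_0^2}{a^2}-C\Lambda+\log c_1\\
&=(cc_1-Cc_1^2)\frac\ell{A_0}-C\Lambda+\log c_1 .
\end{aligned}
$$
These constants $c,C$ do not depend on $c_1$. Choose $c_1$ small and integrate over the values of $\tau$ found in Step 1. This proves the first bound in (S17).

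**Step 3: deleting a true unit.** Let $\gamma=[\ell-1]$. For $\mu\in\Delta_*$, put $\nu=\mu_\gamma+\mu_\ell\mathsf 1/(\ell-1)$. The map $\mu\mapsto(\nu,\mu_\ell)$ is injective, has Jacobian one, and takes values in $\Delta_\gamma\times[0,1]$.

Since $\ell\ge3$, we have $\mathsf 1^\top\hat w_\gamma\ge1$, and so $\|\hat w_\gamma-\mu_\gamma\|\ge\|\hat w_\gamma-\nu\|$. Integrating out $\mu_\ell$ gives
$$g_{*,\bar v}(\hat w)\le(\ell-1)\,g_{\gamma,\bar v}(\hat w_\gamma).$$
Also $R_\gamma=R_0+M\hat w_\ell^2$. By (S18) and its analogue for $\gamma$, for every $\tau$,
$$\frac{I_{\gamma,\tau}}{I_{*,\tau}}\ge\frac1{\ell-1}\left(\frac{M\phi}{2\pi}\right)^{1/2}e^{-M\phi\hat w_\ell^2/2}\ge e^{-C\Lambda-CA_0}.$$
As $\Lambda\le A_0$, this proves the second bound in (S17). ∎

## S5 Proof of Theorem 3

We verify (S5) and (S6) for $\phi\in\Omega$. Let $P$ be the convex hull of the columns of $X_*$. If $\ell\ge2$, then (B5) and $H_*b=0$ show that $Xw^*$ is at distance at least $\varrho=(K\bar\sigma^2\rho)^{1/2}$ from the convex hull of any $\ell-1$ of these columns. By Carathéodory's theorem, the columns are affinely independent. So $P$ is a simplex that contains the ball of radius $\varrho$ about $Xw^*$ in its affine hull.

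For nonempty $S\subseteq\gamma^*$, put $Z_S=J_S^{-1}(2\pi/\phi)^{(|S|-1)/2}$. Adding a vertex multiplies $J_S$ by a distance of at most $2\sqrt M$. Under (H) and (S), Assumption (B1) therefore gives
$$
Z_S\le e^{C|\gamma^*\setminus S|\Lambda}Z_* .\tag{S19}
$$

**Lower bound for the true model.** Let $\bar H$ project onto the linear space parallel to $P$, and let $\bar R=\|b+\epsilon\|^2-\|\bar H\epsilon\|^2$. For $\xi\sim N(0,I_M)$,
$$
\int_{\Delta_*}e^{-\phi\|y-X\mu\|^2/2}d\mu=Z_*\,e^{-\phi\bar R/2}\;\mathbb P_\xi\big(Xw^*+\bar H\epsilon+\phi^{-1/2}\bar H\xi\in P\big).
$$
Include in $\mathcal U$ the unit normals of the facets of $P$, taken within its affine hull. Along each normal, $\bar H\epsilon$ has a component of size at most $\varrho/2$. The probability above is thus at least $1-\ell e^{-\phi\varrho^2/8}\ge1/2$. For $\ell=1$ it equals one.

Under (H) and (R), $\bar R=R_0$. Under (S), $H_*-\bar H$ is a projection of rank at most one. Including its direction in $\mathcal U$ gives $\bar R\le R_0+C\sigma^2\Lambda$. Moreover, (S8) gives $I_*\ge e^{-1/2}\pi([0,\tau_0])I_{*,0}\ge e^{-C\Lambda}I_{*,0}$. Hence
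$$
I_*\ge\begin{cases}\frac12(2\pi)^{(\ell-1)/2}e^{-\phi R_0/2}&\text{under (R)},\\[2pt] e^{-C\Lambda}(\ell-1)!\,Z_*\,e^{-\phi R_0/2}&\text{under (H) and (S)}.\end{cases}\tag{S20}
$$
This proves (S5), using (S19) with $|S|=1$ in the second case.

**Upper bound for other models.** We claim that, for $\gamma\ne\gamma^*$,
$$
I_\gamma/I_*\le e^{Ch\Lambda-\phi(R_\gamma-R_0)/2}.\tag{S21}
$$
Under (R), this follows from (S2) and (S20).

Under (H) and (S), let $S=\gamma\cap\gamma^*$. If $S$ is empty, then $\ell\le h$, and (S21) follows from (S5) and $I_\gamma\le e^{-\phi R_\gamma/2}$.

Otherwise, fix $w-\mu$, which is independent of $\mu$ given $(\gamma,\phi)$. Also fix the coordinates $\mu_{\gamma\setminus S}$, which range over a subset of $[0,1]^k$. As $\mu_S$ varies, $Xw$ ranges over a convex subset of $\mathcal F_\gamma$ of dimension $|S|-1$, with Jacobian $J_S$. By (S1),
$$I_\gamma\le(|\gamma|-1)!\,Z_S\,e^{-\phi R_\gamma/2}.$$
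Now (S19), (S20) and $(|\gamma|-1)!/(\ell-1)!\le N^k$ give (S21).

By Lemma S1(iii), the right side of (S21) is at most $e^{Ch\Lambda-\phi d_\gamma^2/4}$. This proves (S6), and Proposition S1 completes the proof. ∎
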